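\documentclass{article}
\title{Maximum-of-Norm Center Clustering\\ under Matroid and Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{hyperref}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\ball}{\mathsf{Ball}}
\newcommand{\rep}{\mathsf{rep}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\mat}{\textsf{Max-Norm MatCenter}}
\newcommand{\knap}{\textsf{Max-Norm KnapCenter}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
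\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\begin{document}
\maketitle

\begin{abstract}
In maximum-of-norm center clustering, a client connects to at most $r$ open facilities and pays a symmetric monotone norm of the distances to them. The largest payment is to be minimized. Deng introduced the problem and gave $O(\log r)$-approximations under a matroid constraint and under a knapsack constraint. His knapsack algorithm exceeds the budget and may open a location several times.

We study whether this logarithm is necessary, in the setting where each client has its own norm. Under a matroid constraint it essentially is: the approximation threshold is $\Theta(\log r/\log\log r)$ unless $\mathsf{P}=\mathsf{NP}$. The lower bound holds for partition matroids, ordered norms and points on a line, and it relies on clients having different norms.

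Under a knapsack constraint the logarithm can be removed. When there is no constraint on the total number of connections, we give a constant-factor approximation that respects the budget. With such a constraint, we give an $O(1/\epsilon)$-approximation that exceeds the budget by a factor of at most $1+\epsilon$. Neither algorithm opens a location twice. All three approximation guarantees improve on Deng's for general norms, also when the clients share one norm.
\end{abstract}

\section{Introduction}

Fault-tolerant clustering connects every client to several distinct facilities, so the service that a client receives is described by a vector of distances. Classical objectives use the largest entry of this vector or the sum of its entries. Deng~\cite{deng20} proposed to measure it by an arbitrary symmetric monotone norm, and to minimize the maximum over the clients. Examples are the $L_q$ norms, the norm $\Top_\ell$ that adds the $\ell$ largest entries, and the \emph{ordered norms}, which are the non-negative combinations of $\Top_\ell$ norms.

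For $L_q$ and $\Top_\ell$ norms, he obtained constant factors. For a maximum of ordered norms, which is his route to general norms, the factor is logarithmic. He showed that his sparsification analysis cannot avoid this loss, but it remained unclear whether the problem itself requires it. He also pointed out a second obstacle. Under a knapsack constraint, his rounding has to exceed the budget and open several facilities at one location, even for the simple norms.

We address both issues. As has become standard for the scheduling version of the problem~\cite{abp23,dlr23}, we do not require the norms to be the same.

\begin{definition}(\mat{} and \knap)
We are given clients $\calC$, facilities $\calF$, a metric $d$ on $\calC\cup\calF$ in which points may be co-located, and an integer $m\geq0$. Each client $j$ has integers $0\le l_j\le r_j\le|\calF|$ and a symmetric monotone norm $f_j$ on $\R^{r_j}$. A solution is a set $S\subseteq\calF$ together with sets $S_j\subseteq S$ that satisfy $l_j\le|S_j|\le r_j$ and the \emph{coverage constraint} $\sum_j|S_j|\ge m$. Its cost is
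\[\max_{j\in\calC}f_j\big((d(i,j))_{i\in S_j}\big),\]
where short vectors are padded with zeros. In \mat, $S$ must be independent in a given matroid. In \knap, we need $\wt(S)\le W$ for given non-negative weights and a budget $W$.
\end{definition}

\begin{definition}(\textsf{Fair} \mat)
The coverage constraint is replaced by numbers $e_j\in[l_j,r_j]$. We seek a distribution over solutions with $\E|S_j|\ge e_j$ for all $j$. Its cost is the largest cost of a solution in its support.
\end{definition}

We write $r=\max_jr_j$ and use $n$ for the input size. The matroid is given by an independence oracle. The norms are given by value oracles, whose answers we treat as exact rationals of polynomial length. The model of~\cite{deng20} is the case of one common norm.

\subsection{Our Results}

Our main result determines the approximability under a matroid constraint up to a constant factor.

\begin{theorem}\label{thm:mat}
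The following hold when every client has its own symmetric monotone norm.
\begin{enumerate}
\item \mat{} and its fair version have polynomial time $O(\log r/\log\log r)$-approximation algorithms.
\item There is $c>0$ such that, for every large enough constant $r_0$, it is $\mathsf{NP}$-hard to approximate \mat{} with $r\le r_0$ within a factor of $c\log r_0/\log\log r_0$. For unbounded $r$, there is no polynomial time $o(\log n/\log\log n)$-approximation unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log\log n)})$. Both bounds hold on the real line with a partition matroid, $m=0$ and $l_j=r_j$, where every client uses either one shared ordered norm or a multiple of $L_\infty$.
\end{enumerate}
\end{theorem}

With one connection per client and no outliers, matroid and knapsack constraints both admit a $3$-approximation, even with client-specific scale factors~\cite{bccn21}. For general norms the two constraints behave differently.

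\begin{theorem}\label{thm:knap}
The following hold for \knap{} when every client has its own symmetric monotone norm.
\begin{enumerate}
\item If $m=0$, there is a polynomial time $O(1)$-approximation with $\wt(S)\le W$.
\item For arbitrary $m$ and $\epsilon\in(0,1]$, one can find in time $n^{O(1/\epsilon)}$ a solution of cost $O(1/\epsilon)\cdot\opt$ with $\wt(S)\le(1+\epsilon)W$ that meets all other constraints.
\end{enumerate}
In both cases each location is opened at most once.
\end{theorem}

To our knowledge, the best earlier guarantees for general norms are the $O(\log r)$ bounds of~\cite{deng20}, with the two violations mentioned above in the knapsack case. We have not optimized any constants.

\begin{remark*}
We leave two cases unresolved. First, our matroid lower bound needs more than one norm. For a common norm, Appendix~\ref{app:single} transfers the $\Omega(\log^\delta n)$ hardness of~\cite{abp23}, which leaves a gap to our upper bound. Second, our knapsack algorithms do not meet the budget and a coverage constraint exactly at the same time.
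\end{remark*}

\subsection{Outline of Techniques and Contributions}

Our relaxation lets each client choose a distribution over polynomially many rounded cost vectors. Such vectors are enumerated as by Chakrabarty and Swamy~\cite{cs19}, and the relaxation is a compact relative of the configuration LP in~\cite{dlr23}. We round it by intersecting a laminar family with the matroid, as in~\cite{deng20}. The client then receives a vector whose \emph{histogram} is roughly the average of the chosen histograms. Norms are not convex under this operation, and Lemma~\ref{lem:avg} bounds the loss by $O(\log r/\log\log r)$.

For the lower bound we use a sum of $\Top_\ell$ norms at separated scales, which is due to Ayyadevara, Bansal and Prabhu~\cite{abp23}, and a star test in the style of Feige~\cite{feige98}. The new ingredient is a family of \emph{guard} clients. Together with the matroid, they fix the number of open facilities at every scale around every site. A shortage of nearby facilities then propagates along a prescribed list of sites and charges all of them. The lists play the role of the paths in congestion lower bounds~\cite{cgkt07}.

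For the knapsack constraint, we observe that half of a client's facilities lie in a ball whose radius is negligible for its norm. We call this ball its \emph{core}. Two nearby disjoint cores suffice to serve the smaller of their two clients. Hence the clients that still matter at a given scale form tight, well-separated groups, and the instance reduces to a tree without any LP. Filtering at every scale followed by a tree dynamic program was used for one connection per client in~\cite{bccn21}. Our dynamic program must remember whole distance vectors. We compress them in the manner of exponential histograms~\cite{dgim02}. The last result uses the scaling idea of Lin and Vitter~\cite{lv92}.

\subsection{Other Related Work}

Knapsack center and matroid center have $3$-approximations~\cite{cllw16,hs86}, and Chakrabarty and Negahbani~\cite{cn18} obtain this factor with outliers. Bajpai et al.~\cite{bccn21} give constant factors with both priorities and outliers. Chakrabarty, Cote and Sarkar~\cite{ccs23} study fault-tolerant $k$-supplier in which a client is either fully served or discarded. For sum objectives, constant factors are known for fault-tolerant $k$-median~\cite{hhlls16} and for matroid and knapsack variants~\cite{deng22}. Mendel and Naor~\cite{mn10} approach fault-tolerant clustering through random embeddings into trees.

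In scheduling with a symmetric norm on each machine, Deng, Li and Rabani~\cite{dlr23} give an $O(\log n)$-approximation. Ayyadevara et al.~\cite{abp23} prove $\Omega(\log^\delta n)$ hardness for some $\delta>0$ and an $\Omega(\sqrt{\log n})$ integrality gap. Norms of the distances within each cluster lead to a different family of problems~\cite{hks25}.

\section{Preliminaries}

Let $\ball(j,\rho)=\{i\in\calF:d(i,j)\le\rho\}$, and let $\one^k$ be the vector with $k$ ones. We assume $r_j\ge1$ for all $j$, replace $r$ by $\max\{r,16\}$ in asymptotic bounds, and put $H=\max\{1,\ceil{\log_2r}\}$. For a vector $v\ge0$, let $v^\downarrow$ be its non-increasing rearrangement and let $N_v(\tau)=|\{t:v_t\ge\tau\}|$.

\begin{observation}\label{obs:count}
Let $f$ be a symmetric monotone norm and $c$ a positive integer. If $N_z(\tau)\le cN_v(\tau)$ for all $\tau>0$, then $f(z)\le cf(v)$.
\end{observation}
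\begin{proof}
We have $z^\downarrow_{c(t-1)+1}\le v^\downarrow_t$. Thus $z^\downarrow$ splits into $c$ interleaved subsequences, each dominated by $v^\downarrow$.
\end{proof}

\paragraph{Guessing the optimum.}
If the longest connection of $j$ is to $i$, then $j$ pays between $1$ and $r$ times $d(i,j)f_j(\one^1)$. So if $\opt>0$, one of the values $B=2^ad(i,j)f_j(\one^1)$ with $0\le a\le H$ lies in $[\opt,2\opt]$. To cover $\opt=0$, we also try a value $B>0$ so small that our approximation guarantee forces cost zero. We run each algorithm for all these values and return the best valid output. From now on we fix $B\ge\opt$ and scale the norms so that $B=1$. Multiplying the distances and dividing the norms by the same large number, we also assume that
\begin{equation}\label{eq:scale}
\text{every non-zero distance exceeds $6$, and $f_j(\one^{r_j})\le1$ for all $j$.}
\end{equation}

\paragraph{A hierarchy of partitions.}
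All our algorithms apply the filtering of Hochbaum and Shmoys~\cite{hs86} at every scale.

\begin{lemma}\label{lem:hier}
For each level $s=0,\dots,L$, let $\calC_s\subseteq\calC$ be a set of clients with real priorities, which may depend on $s$. We can compute partitions $\calP_0,\dots,\calP_L$ of $\calF$, each refining the next, such that the parts of $\calP_s$ have diameter at most $4^{s+1}$. Moreover, each $j\in\calC_s$ gets a client $j'=\rep_s(j)\in\calC_s$ of at least its own priority and a set $A_s(j)\in\calP_s\cup\{\emptyset\}$ with
\[d(j,j')\le4^{s+1},\qquad\ball(j',4^s)\subseteq A_s(j)\subseteq\ball(j,6\cdot4^s).\]
\end{lemma}
\begin{proof}
Let $\calP_{-1}$ consist of the singletons. At level $s$, repeatedly select a remaining client $j'\in\calC_s$ of highest priority. Make it the representative of all remaining clients within distance $4^{s+1}$, and remove these clients.

For every selected $j'$, merge the parts of $\calP_{s-1}$ that meet $\ball(j',4^s)$. The union is $A_s(j)$ for each $j$ represented by $j'$. The merged parts have diameter at most $4^s$, so the union lies in $\ball(j',2\cdot4^s)$. Selected clients are more than $4^{s+1}$ apart, so these unions are disjoint. The non-empty unions and the untouched parts form $\calP_s$.
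\end{proof}

\paragraph{The relaxation.}
For a client $j$, let $R_j=1/f_j(\one^1)$ and $\tau_{ja}=2^{-a}R_j$ for $a\in[H]$. A \emph{profile} of $j$ is a non-increasing vector $v\in\{0,\tau_{j1},\dots,\tau_{jH}\}^{r_j}$ such that $f_j(v)\le1$ and each $N_v(\tau_{ja})$ is zero or a power of two. A profile is determined by a monotone sequence of length $H$ over at most $H+2$ values. Hence there are $O(r^2)$ profiles per client. We use the following system, in which $v$ ranges over the profiles of $j$.
\begin{equation}\label{lp}\tag{LP}
\begin{aligned}
&\textstyle\sum_v\lambda_{jv}=1,\qquad 0\le x_{ijv}\le\lambda_{jv},\qquad x_{ijv}=0\ \text{ if }d(i,j)>R_j,\\
&\textstyle\sum_{i:\,d(i,j)>\tau_{ja}}x_{ijv}\le2N_v(\tau_{ja})\lambda_{jv}\qquad\forall a\in[H],\\
&\textstyle x_{ij}=\sum_vx_{ijv}\le y_i\le1,\qquad l_j\le u_j=\sum_ix_{ij}\le r_j.
\end{aligned}
\end{equation}

\begin{claim}\label{claim:feasible}
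Every solution of cost at most $1$ gives a point of \eqref{lp} in which $y$ is the indicator vector of $S$ and $u_j=|S_j|$.
\end{claim}
\begin{proof}
No connection of $j$ is longer than $R_j$. For each $a$, round the number of connections longer than $\tau_{ja}$ down to a power of two, leaving zero unchanged. Let $v$ have these numbers as its values $N_v(\tau_{ja})$. The sorted connection vector dominates $v$, so $v$ is a profile. Set $\lambda_{jv}=1$ and $x_{ijv}=1$ for $i\in S_j$.
\end{proof}

Given a point of \eqref{lp}, let $V_j$ be a random profile with distribution $(\lambda_{jv})_v$. Define the non-decreasing map $\theta_j(\rho)=\rho/2$ for $\rho>\tau_{jH}$, and $\theta_j(\rho)=0$ otherwise. We apply it to vectors entrywise. Since $\tau_{jH}\le R_j/r$, every $q\in\R_{\geq 0}^{r_j}$ satisfies
\begin{equation}\label{eq:theta}
f_j(q)\le2f_j(\theta_j(q))+1.
\end{equation}
Furthermore, for all $\tau>0$,
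\begin{equation}\label{eq:mass}
\sum_{i:\,\theta_j(d(i,j))\ge\tau}x_{ijv}\le2N_v(\tau)\lambda_{jv}.
\end{equation}
Indeed, the left side vanishes if $\tau>R_j/2$. Otherwise take the largest $a\in[H]$ with $\tau_{ja}\ge\tau$. Every facility in the sum has $d(i,j)>\tau_{ja}$, and $N_v(\tau_{ja})\le N_v(\tau)$.

\section{Maximum-of-Norm Matroid Center}

\subsection{Averaging Histograms}

\begin{lemma}\label{lem:avg}
Let $f$ be a symmetric monotone norm in at most $r$ dimensions. Let $V\ge0$ be a finitely supported random vector with $f(V)\le1$ always. Let $z\ge0$ and $c\ge1$.
\begin{enumerate}
\item If $N_z(\tau)\le c\ceil{\E N_V(\tau)}$ for all $\tau>0$, then $f(z)=O(c\log r/\log\log r)$.
\item If $N_z(\tau)\le c\,\E\min\{N_V(\tau),N_z(\tau)\}$ for all $\tau>0$, then $f(z)\le c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a subgradient of $f$ at $z$, and sort the absolute values of its entries into a non-increasing vector $w$. By symmetry, $w^Tv^\downarrow\le f(v)$ for all $v\ge0$, with equality for $v=z$. Let $\Phi$ be the piecewise linear function with $\Phi(k)=w_1+\dots+w_k$ for integers $k\geq0$, where $w$ is padded with zeros. It is concave and non-decreasing, $\Phi(0)=0$, and
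\[w^Tv^\downarrow=\int_0^\infty\Phi(N_v(\tau))\,d\tau.\]
Concavity gives $\Phi(k)\ge(k/k')\Phi(k')$ for $0\le k\le k'$ and $k'>0$. Under the second hypothesis, this implies $\Phi(N_z(\tau))\le c\,\E\Phi(N_V(\tau))$. Integrating proves the second item.

For the first item, define for every integer $a$
\[\tau_a=2^{-a},\qquad\nu_a=\E N_V(\tau_a),\qquad M_a=\max N_V(\tau_a),\]
where the maximum is over the support of $V$. Integrating over the intervals $[\tau_a,2\tau_a]$ gives $f(z)\le c\sum_a\tau_a\Phi(\ceil{\nu_a})$. From $f(V)\le1$ we get
\begin{equation}\label{eq:two}
\tau_a\Phi(M_a)\le1\quad\text{for all }a,\qquad\sum_a\tau_a\,\E\Phi(N_V(\tau_a))\le2,
\end{equation}
where the second bound uses the intervals $[\tau_a/2,\tau_a]$. Fix an integer $\kappa\ge2$. We split the indices with $\nu_a>0$ into three classes and bound their contributions to $\sum_a\tau_a\Phi(\ceil{\nu_a})$.
\begin{itemize}
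\item If $\nu_a\ge M_a/\kappa$, then $\Phi(\ceil{\nu_a})\le\Phi(M_a)\le\kappa\,\E\Phi(N_V(\tau_a))$ by concavity. By \eqref{eq:two}, these indices contribute at most $2\kappa$.
\item Each remaining index with $\nu_a\le1$ contributes $\tau_a\Phi(1)\le1$. The $\tau_a$ are distinct powers of two, so the total is at most $2$.
\item Group the other indices by the integer $b\ge0$ with $\kappa^b<\nu_a\le\kappa^{b+1}$. In group $b$ we have $M_a>\kappa\nu_a>\kappa^{b+1}$, so index $a$ contributes at most $\tau_a\Phi(\kappa^{b+1})\le1$. Again the total is at most $2$ per group, and there are at most $\ceil{\log_\kappa r}$ groups.
\end{itemize}
Thus $f(z)\le c\,(2\kappa+2+2\ceil{\log_\kappa r})$. Take $\kappa=2+\ceil{\sqrt{\log r}}$.
\end{proof}

\subsection{The Rounding Algorithm}

Let $y\in[0,1]^\calF$ and $0\le u_j\le y(\calF)$ for all $j$. For $t\in[\ceil{u_j}]$, let $q_{jt}$ be the least radius with $y(\ball(j,q_{jt}))\ge\min\{t,u_j\}$. We write $q_j(y)$ for the vector of these radii.

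\begin{observation}\label{obs:radii}
Let $\tau>0$ and $X\ge0$. If the facilities with $\theta_j(d(i,j))<\tau$ have $y$-mass at least $u_j-X$, then at most $2\ceil X$ entries of $\theta_j(q_j(y))$ are at least $\tau$.
\end{observation}
\begin{proof}
If $\theta_j(q_{jt})\ge\tau$, all these facilities are strictly closer than $q_{jt}$. Hence $u_j-X<\min\{t,u_j\}$. This forces $X>0$ and leaves at most $\ceil X+1$ choices for $t$.
\end{proof}

Apply Lemma~\ref{lem:hier} with $\calC_s=\calC$ and priorities $y(\ball(j,4^s))$, where $4^L$ is at least the diameter of the metric. The parts of all the partitions and the singletons form a laminar family $\calL$. Define
\[\calQ(y)=\big\{\zeta\in\R^\calF:\floor{y(A)}\le\zeta(A)\le\ceil{y(A)}\ \ \forall A\in\calL\big\}.\]
This polytope contains $y$ and lies in $[0,1]^\calF$. It is an integral generalized polymatroid, so the following standard facts apply. The second sentence is also proved in~\cite[Appendix B.2]{deng20}.

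\begin{lemma}[\cite{ft88}]\label{lem:poly}
The vertices of $\calQ(y)$ are integral, and adjacent vertices differ by adding, removing or exchanging one facility. The intersection of $\calQ(y)$ with the independence polytope of a matroid has integral vertices.
\end{lemma}

\begin{lemma}\label{lem:round}
We can compute affine functions $g_j$ with $g_j(y)\ge u_j$ and the following property. If the indicator vector $\zeta$ of $S$ lies in $\calQ(y)$, then $g_j(\zeta)\in\{\floor{u_j},\ceil{u_j}\}$, and $|S\cap\ball(j,24q_{jt})|\ge t$ for every $t\le g_j(\zeta)$.
\end{lemma}
\begin{proof}
Let $s$ be the least level with $4^s\ge q_{jt}$, and put $A_{jt}=A_s(j)$. By the choice of priorities, $y(A_{jt})\ge y(\ball(j,4^s))\ge\min\{t,u_j\}$. Also $A_{jt}\subseteq\ball(j,6\cdot4^s)\subseteq\ball(j,24q_{jt})$, where for $s=0$ we use \eqref{eq:scale}. So $|S\cap A_{jt}|\ge t$ for all $t\le\floor{u_j}$.

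If $u_j$ is an integer, let $g_j\equiv u_j$. Otherwise consider $A=A_{j,\ceil{u_j}}$. If $y(A)\ge\ceil{u_j}$, let $g_j\equiv\ceil{u_j}$. In the remaining case $u_j\le y(A)<\ceil{u_j}$, and we let $g_j(\zeta)=\zeta(A)$.
\end{proof}

For such a set $S$, we connect $j$ to its $g_j(\zeta)$ nearest open facilities. If $l_j\le u_j\le r_j$, this number lies in $[l_j,r_j]$, and $j$ pays at most $24f_j(q_j(y))$.

\begin{proof}[Proof of Theorem~\ref{thm:mat}, Item 1]
Add to \eqref{lp} the constraint that $y$ lies in the matroid polytope. Also add $\sum_ju_j\ge m$ or, in the fair version, $u_j\ge e_j$ for all $j$. The system is feasible by Claim~\ref{claim:feasible} and convexity, and we solve it by the ellipsoid method.

By \eqref{eq:mass} and $x_{ij}\le y_i$, Observation~\ref{obs:radii} applies with $X=2\E N_{V_j}(\tau)$. So $z=\theta_j(q_j(y))$ satisfies $N_z(\tau)\le4\ceil{\E N_{V_j}(\tau)}$. Lemma~\ref{lem:avg} and \eqref{eq:theta} give $f_j(q_j(y))=O(\log r/\log\log r)$.

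By Lemma~\ref{lem:poly} and the algorithmic version of Carath\'eodory's theorem~\cite{gls88}, we can write $y$ as a convex combination of polynomially many independent sets whose indicator vectors lie in $\calQ(y)$. Each of them has cost $O(\log r/\log\log r)$. Under this distribution $\E|S_j|=g_j(y)\ge u_j$, which settles the fair version. For the coverage version, some set in the support has $\sum_j|S_j|\ge m$.
\end{proof}

\subsection{A Matching Lower Bound}

A \emph{label cover} instance consists of a bipartite graph $(U,U',E)$, label sets $\Sigma$ for $U$ and $\Sigma'$ for $U'$, and maps $\pi_e:\Sigma\to\Sigma'$. A labeling satisfies $e=(u,u')$ if $\pi_e$ takes the label of $u$ to the label of $u'$. The \emph{value} is the largest fraction of edges that a labeling satisfies. We use the parallel repetition of the clause--variable game for 3SAT-5.

\begin{theorem}[\cite{feige98,raz98}]\label{thm:lc}
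There is $\gamma>0$ with the following property. For every $p\ge1$, a formula of size $n_0$ can be mapped in time $n_0^{O(p)}$ to a label cover instance with degree $3^p$ in $U$, degree $5^p$ in $U'$, $|\Sigma|=7^p$, $|\Sigma'|=2^p$ and surjective maps $\pi_e$. The value is $1$ if the formula is satisfiable, and at most $2^{-\gamma p}$ otherwise.
\end{theorem}

Fix an integer $h\ge4$, and choose $p=O(\log h)$ with $2^{-\gamma p}\le h^{-2}$ and $2^p\ge h$. We build an instance whose optimum is at most $3$ if the formula is satisfiable, and at least $h$ otherwise.

\paragraph{Stars and lists.}
A \emph{star} is a tuple $(e_1,a_1,\dots,e_h,a_h)$ with two properties. The edges $e_s=(u_s,u')$ share their endpoint in $U'$, and may repeat. The labels $a_s\in\Sigma$ have \emph{pairwise distinct} images $\pi_{e_s}(a_s)$.

For $s\in[h]$, $u\in U$ and $a\in\Sigma$, let $\mathsf{List}(s,u,a)$ contain, in any order, the stars with $u_s=u$ and $a_s=a$. For each $s$, every star is in exactly one such list. No list is empty, since we may repeat one edge $h$ times and use surjectivity together with $|\Sigma'|\ge h$.

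\paragraph{Facilities and clients.}
Put $\Lambda=2|\Sigma|h^3$ and, for $s\in[h]$,
\[\ell_s=\Lambda^s,\qquad k_s=|\Sigma|\ell_s,\qquad D_s=\sum_{s'\ge s}k_{s'},\qquad\rho_s=h^{-2s}.\]
Give each star its own \emph{site}, at an even integer on the line. For each level $s\in[h]$, the star has $k_s$ \emph{far} facilities at distance $\rho_s$ to the right of its site, and $k_s$ \emph{near} facilities at distance $\rho_s/h$ to the right. The site holds the following $h+1$ clients.
\begin{itemize}
\item The \emph{main client} needs exactly $D_1$ connections and has the norm $\sum_{s=1}^h\Top_{\ell_s}/(\ell_s\rho_s)$.
\item For each $s\in[h]$, \emph{guard} $s$ needs exactly $D_s$ connections and has the norm $\|\cdot\|_\infty/\rho_s$.
\end{itemize}

\paragraph{The matroid.}
For each pair $(s,u)$, we divide the level-$s$ facilities of the stars in the lists $\mathsf{List}(s,u,a)$, $a\in\Sigma$, into blocks of a partition matroid.
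\begin{itemize}
\item The \emph{entry block} has the near facilities of the first stars of these $|\Sigma|$ lists. Its capacity is $(|\Sigma|-1)k_s$.
\item For any two consecutive stars of a list, a \emph{link block} has the far facilities of the earlier star and the near facilities of the later star. Its capacity is $k_s$.
\item The \emph{exit block} has the far facilities of the last stars of these lists. Its capacity is $k_s$.
\end{itemize}
These capacities add up to $k_s\sum_a|\mathsf{List}(s,u,a)|$. So the total capacity at level $s$ is exactly $k_s$ times the number of stars.

\begin{lemma}\label{lem:yes}
If the label cover instance has value $1$, then $\opt\le3$.
\end{lemma}
\begin{proof}
Let $\alpha$ satisfy all edges. In each star and level $s$, open all far facilities if $a_s=\alpha(u_s)$, and all near facilities otherwise. For each $(s,u)$, exactly one list uses far facilities, so all capacities are respected. Guard $s$ uses the open facilities of levels at least $s$ in its star and pays at most $1$.

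A star has at most one far level, since two far levels would both have $\pi_{e_s}(a_s)=\alpha(u')$. The main client uses all open facilities of its star. Consider term $s$ of its norm. The distances at the levels before $s$ add up to at most
\[\sum_{s'<s}k_{s'}\rho_{s'}\le\ell_s\rho_s|\Sigma|\sum_{b\ge1}(h^2/\Lambda)^b\le\ell_s\rho_s/h.\]
Every other distance is at most $\rho_s$ if level $s$ is far, and at most $\rho_s/h$ if it is near. So term $s$ is at most $1+2/h$ for a far level and at most $2/h$ otherwise. The sum is at most $3$.
\end{proof}

\begin{lemma}\label{lem:no}
If the label cover instance has value at most $h^{-2}$, then $\opt\ge h$.
\end{lemma}
\begin{proof}
Suppose a solution has cost less than $h$. All connections of guard $s$ are shorter than $h\rho_s$, so they lead to facilities of levels at least $s$ in its own star. Thus every star has at least $D_s$ open facilities at these levels. Their total capacity is $D_s$ times the number of stars, so equality holds in every star. Taking differences, \emph{every star has exactly $k_s$ open facilities at level $s$.}

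Let $b_s(\mu)$ be the number of open far facilities at level $s$ of star $\mu$. Then $\mu$ has $k_s-b_s(\mu)$ open near facilities at this level. Fix $(s,u)$. The entry block forces the values $b_s$ of the first stars to add up to at least $k_s$. Hence for some label $\alpha_s(u)$, the first star of $\mathsf{List}(s,u,\alpha_s(u))$ has $b_s\ge\ell_s$. If $\mu'$ follows $\mu$ in a list, their link block gives $b_s(\mu)+k_s-b_s(\mu')\le k_s$. So $b_s$ never decreases along a list, and every star of $\mathsf{List}(s,u,\alpha_s(u))$ has $b_s\ge\ell_s$.

Choose $u'\in U'$ uniformly, and choose $h$ edges $e_s=(u_s,u')$ independently and uniformly at $u'$. For $s\ne s'$, we claim that
\[\Pr\big[\pi_{e_s}(\alpha_s(u_s))=\pi_{e_{s'}}(\alpha_{s'}(u_{s'}))\big]\le h^{-2}.\]
To see this, label $U$ by $\alpha_s$, and label each vertex of $U'$ by projecting $\alpha_{s'}$ along a random incident edge. The probability above is the expected fraction of satisfied edges.

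By a union bound, all $h$ images are distinct for some choice of edges. This choice is a star with $a_s=\alpha_s(u_s)$ for all $s$, so it has $b_s\ge\ell_s$ at every level. The $D_1$ open facilities nearest to its main client are exactly those of the star. Every term of the client's norm is therefore at least $1$. It pays at least $h$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mat}, Item 2]
Lemmas~\ref{lem:yes} and~\ref{lem:no} give a gap of $h/3$. Since $|\Sigma|=h^{O(1)}$, we have $r=D_1=h^{O(h)}$. There are at most $|U'|\cdot35^{ph}$ stars, so the instance has size $n\le n_0^{O(\log h)}h^{O(h)}$ and is built within the same time bound.

For a constant $r_0$, choose $h=\Theta(\log r_0/\log\log r_0)$ such that $r\le r_0$. The reduction then takes polynomial time. For the second bound, choose $h=\ceil{\log_2n_0}$. Then $n\le n_0^{O(\log\log n_0)}$ and $h=\Omega(\log n/\log\log n)$.
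\end{proof}

\section{Maximum-of-Norm Knapsack Center}

\subsection{A Constant Factor within the Budget}

Here $m=0$, so we may set $r_j=l_j$ and discard the clients with $l_j=0$. Each client uses its $r_j$ nearest open facilities. Let $d_t(j,S)$ be the $t$-th smallest distance from $j$ to $S$. Let $S^\star$ be a feasible set of cost at most $1$.

\paragraph{Cores.}
Put $c_j=2/f_j(\one^{r_j})$, which is at least $2$ by \eqref{eq:scale}. We have
\begin{equation}\label{eq:core}
|S^\star\cap\ball(j,c_j)|\ge r_j/2,
\end{equation}
since otherwise $j$ pays more than $c_jf_j(\one^{\ceil{r_j/2}})\ge1$. Let $s_j$ be the least odd integer with $4^{s_j}\ge c_j$, so $s_j\geq1$ and $4^{s_j}<16c_j$. Choose an even $L\ge\max_js_j+3$ such that $4^L$ is at least the diameter. Apply Lemma~\ref{lem:hier} with priorities $r_j$ and
\[\calC_s=\{j:s_j=s\}\ \text{ for odd }s,\qquad\calC_s=\{j:s_j\le s-3\}\ \text{ for even }s.\]
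The \emph{core} of $j$ is $K_j=A_{s_j}(j)\subseteq\ball(j,6\cdot4^{s_j})$. Call $S$ \emph{anchored} if $|S|\ge r$ and $|S\cap K_j|\ge r_j/2$ for all $j$. Applying \eqref{eq:core} to $\rep_{s_j}(j)$ shows that $S^\star$ is anchored. In particular the cores are non-empty.

For $s\ge s_j$, let $P_s(j)$ be the part of $\calP_s$ that contains $K_j$. The \emph{cutoff} $\bar s_j$ is the least even $s\in[s_j+3,L]$ for which the cores of $j$ and $\rep_s(j)$ are disjoint. If there is no such level, let $\bar s_j=L$. For $t\in[r_j]$, define
\[\lev_{jt}(S)=\min\big\{s\in[s_j,\bar s_j]:|S\cap P_s(j)|\ge t\ \text{ or }\ s=\bar s_j\big\},\]
and let $\vec p_j(S)=(4^{\lev_{jt}(S)})_{t\in[r_j]}$. This vector depends only on the numbers of open facilities in the parts. The next lemma shows that it can replace the true distances.

\begin{lemma}\label{lem:proxy}
Every anchored $S$ satisfies $d_t(j,S)\le10\cdot4^{\lev_{jt}(S)}$ for all $j$ and $t\in[r_j]$. Moreover, $f_j(\vec p_j(S^\star))\le2080$ for all $j$.
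\end{lemma}
\begin{proof}
Let $s=\lev_{jt}(S)$. The part $P_s(j)$ contains $K_j$ and has diameter at most $4^{s+1}$, so it lies in $\ball(j,10\cdot4^s)$. This proves the first bound if $s<\bar s_j$. If $s=L$, the bound follows from $|S|\ge r$. Otherwise $j'=\rep_s(j)$ has a core disjoint from $K_j$. The two cores hold at least $r_j/2+r_{j'}/2\ge r_j$ open facilities, all within distance $4^{s+1}+6\cdot4^{s-3}\le10\cdot4^s$ of $j$.

For the second bound, let $s$ be the least even integer with $s\ge s_j+3$ and $4^s\ge2d_t(j,S^\star)$. We claim that $\lev_{jt}(S^\star)\le s$. This is clear if $s\ge\bar s_j$. Otherwise the cores of $j$ and $j'=\rep_s(j)$ intersect, so $d(j,j')\le12\cdot4^{s-3}\le4^s/2$. It follows that
\[K_j\subseteq\ball(j,4^s/2)\subseteq\ball(j',4^s)\subseteq A_s(j).\]
Hence $P_s(j)=A_s(j)$, and this part contains at least $t$ facilities of $S^\star$. This proves the claim. By the minimality of $s$,
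\[4^{\lev_{jt}(S^\star)}\le4^{s_j+3}+32\,d_t(j,S^\star)\le1024\,c_j+32\,d_t(j,S^\star).\]
Taking norms gives $f_j(\vec p_j(S^\star))\le2048+32$.
\end{proof}

\paragraph{Sketches.}
A dynamic program cannot store the vectors $\vec p_j$, so we keep only a few ranks. Let $\operatorname{ord}(t)$ be the exponent of the largest power of two dividing $t$. Define the \emph{checkpoints}
\[T(k)=\{t\in[k]:k-t<2^{\operatorname{ord}(t)+1}\}.\]

\begin{claim}\label{claim:check}
For $k\ge1$ we have $|T(k)|\le1+\log_2k$, and $T(k)\cap[k']\subseteq T(k')$ for all $k'\le k$. For every $t\in[k]$, the least $t^+\in T(k)$ with $t^+\ge t$ satisfies $k-t^++1\ge(k-t+1)/4$.
\end{claim}
\begin{proof}
Integers with $\operatorname{ord}(t)=a$ are at least $2^{a+1}$ apart, so at most one of them is a checkpoint. The inclusion is immediate from the definition, and so is $k\in T(k)$. For $t<k$, choose $a\geq0$ with $2^{a+1}\le k-t+1<2^{a+2}$. The interval $(k-2^{a+1},k-2^a]$ contains a multiple of $2^a$. This multiple is a checkpoint and is at least $t$, so $t^+\le k-2^a$.
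\end{proof}

For a client $j$, take $t^+$ with respect to $T(r_j)$ and define
\[\tilde p_{jt}(S)=4^{\max\{\lev_{jt^+}(S),\ \lev_{jr_j}(S)-H\}}.\]
Then $\tilde p_j\ge\vec p_j$. By Claim~\ref{claim:check} and Observation~\ref{obs:count}, the vector $(4^{\lev_{jt^+}})_t$ has norm at most $4f_j(\vec p_j)$. The number $4^{\lev_{jr_j}-H}$ is at most $1/r$ times the largest entry of $\vec p_j$. Therefore $f_j(\tilde p_j)\le5f_j(\vec p_j)$.

Say that $j$ \emph{passes} if $f_j(\tilde p_j(S))\le10400$. By Lemma~\ref{lem:proxy}, all clients pass under $S^\star$. Conversely, an anchored set under which all clients pass has cost at most $104000$.

View the hierarchy as a forest with nodes $(A,s)$ for $A\in\calP_s$. Given $S$, the \emph{count} of this node is $k=|S\cap A|$. For $t\in[k]$, let $\sigma_{A,s}(t)$ be the least level of a node in its subtree, including itself, that has count at least $t$. The \emph{sketch} of the node consists of $k$ and the values
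\[\max\{\sigma_{A,s}(t),\,s-H\},\qquad t\in T(k).\]
These values form a monotone sequence of length $O(\log|\calF|)$ over $H+1$ possibilities. So a node has polynomially many possible sketches.

Say that $j$ is \emph{decided} at $(P_s(j),s)$ if $\lev_{jr_j}(S)=s>s_j$. For $s_j<s\le\bar s_j$, this means that the child $(P_{s-1}(j),s-1)$ has count less than $r_j$, and that the node itself has count at least $r_j$ or level $\bar s_j$. A client that is decided nowhere has $\tilde p_j=4^{s_j}\one^{r_j}$, of norm at most $32$, and passes.

\begin{lemma}\label{lem:local}
The sketches of the children of a node determine its own sketch. If $|S\cap K_j|\ge r_j/2$ and $j$ is decided at level $s$, then the sketch of $(P_{s-1}(j),s-1)$ determines $\tilde p_j(S)$.
\end{lemma}
\begin{proof}
Counts add up over the children. For $t\in T(k)$, the value $\sigma_{A,s}(t)$ is the minimum of $\sigma_{A',s-1}(t)$ over the children $A'$ of count $k'\ge t$, or $s$ if there is no such child. By Claim~\ref{claim:check}, $t\in T(k')$. The children truncate their values at $s-1-H$, which is below the parent's threshold. This proves the first statement.

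For the second, let $A'=P_{s-1}(j)$ have count $k'<r_j$. For $t>k'$ we have $\lev_{jt}=s$. For $t\le k'$ we claim that
\[\lev_{jt}=\max\{s_j,\sigma_{A',s-1}(t)\}.\]
The inequality $\ge$ follows from the definitions, and equality is clear if $t\le|S\cap K_j|$. Otherwise $t>r_j/2$. Take a node $(A'',s'')$ in the subtree with count at least $t$ and $s''=\sigma_{A',s-1}(t)$. Since $t+|S\cap K_j|>r_j>k'$, the sets $A''$ and $K_j$ intersect. Since $A''$ has more open facilities than $K_j$, it follows that $s''>s_j$ and $A''=P_{s''}(j)$. So $\lev_{jt}\le s''$, as claimed.

The vector $\tilde p_j$ uses these levels only at ranks in $T(r_j)\cap[k']\subseteq T(k')$, and only after truncation at $s-H$. The sketch of the child contains this information.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:knap}, Item 1]
For every node $(A,s)$ and every sketch, we compute a lightest $S\subseteq A$ that has this sketch and satisfies two conditions. Every core node $(K_j,s_j)$ in the subtree has count at least $r_j/2$, and every client decided in the subtree passes.

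At level $0$ the count $k$ determines the sketch, and we take the $k$ lightest facilities. At a higher node, we try each count $k$ that meets the core conditions of that node. Once $k$ is fixed, the sketch of a child determines which of the clients with cores in its subtree are decided at the parent. By Lemma~\ref{lem:local}, it also determines whether they pass. We discard the entries of the child under which one of them fails.

We then add the children one at a time. The state consists of the running count and the running minima on $T(k)$ from the proof of Lemma~\ref{lem:local}, and we keep a lightest choice for every state. The minima form a monotone sequence with values in $[s-H,s]$, so there are polynomially many states. At the end we keep the states whose running count is $k$. A last pass over the roots, which tracks only the count, enforces $|S|\ge r$.

The number of levels is polynomial in the input size. So in polynomial time we find a lightest anchored set under which all clients pass. Its weight is at most $\wt(S^\star)\le W$, and its cost is $O(1)$.
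\end{proof}

\subsection{Knapsack Center with a Coverage Constraint}

Call a facility \emph{heavy} if its weight exceeds $\epsilon W$. An optimal solution opens fewer than $1/\epsilon$ heavy facilities, and we guess them. We fix $y_i\in\{0,1\}$ accordingly for all heavy facilities, and solve \eqref{lp} together with $\wt(y)\le W$ and $\sum_ju_j\ge m$. Let $y'_i=\min\{1,(1+\epsilon)y_i\}$, and keep the values $u_j$. This scaling removes the loss from averaging.

\begin{lemma}\label{lem:scaled}
Every client $j$ satisfies $f_j(q_j(y'))=O(1/\epsilon)$.
\end{lemma}
\begin{proof}
Let $I=\{i:(1+\epsilon)x_{ij}\ge1\}$ and $\mu=\sum_{i\notin I}x_{ij}$. Let $I'$ consist of the $\min\{|I|,r_j\}$ members of $I$ nearest to $j$. Then $y'_i=1$ on $I'$, and $|I'|+\mu\ge u_j$.

First let $z=(\theta_j(d(i,j)))_{i\in I'}$. The facilities counted by $N_z(\tau)$ have $x$-mass at least $N_z(\tau)/2$. By \eqref{eq:mass} and $x_{ijv}\le\lambda_{jv}$, their mass is at most $\E\min\{2N_{V_j}(\tau),N_z(\tau)\}$. The second item of Lemma~\ref{lem:avg} gives $f_j(z)\le4$.

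Next we bound the facilities outside $I$ by a vector $z'$. If $\mu=0$, put $z'=0$. Otherwise let $\rho$ be the least radius within which these facilities have $x$-mass at least $\mu/(1+\epsilon)$. Within this radius they have $y'$-mass at least $\mu$. Put $\tau'=\theta_j(\rho)$ and $z'=\tau'\one^{\ceil\mu}$. By the minimality of $\rho$, the $x$-mass at distance at least $\rho$ exceeds $\epsilon\mu/2$. If $\tau'>0$, then by \eqref{eq:mass} some profile $v$ has $N_v(\tau')>\epsilon\mu/4$, and hence $\ceil\mu\le\ceil{4/\epsilon}N_v(\tau')$. In all cases, Observation~\ref{obs:count} gives $f_j(z')\le\ceil{4/\epsilon}$.

For every $\tau>0$, the facilities with $\theta_j(d(i,j))<\tau$ have $y'$-mass at least $u_j-N_z(\tau)-N_{z'}(\tau)$. Let $z''$ be the entrywise maximum of $z^\downarrow$ and $z'$. By Observation~\ref{obs:radii},
\[N_{\theta_j(q_j(y'))}(\tau)\le2N_z(\tau)+2N_{z'}(\tau)\le4N_{z''}(\tau).\]
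Hence $f_j(\theta_j(q_j(y')))\le4(4+\ceil{4/\epsilon})$, and \eqref{eq:theta} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:knap}, Item 2]
Apply Lemma~\ref{lem:round} to $y'$. Find a vertex $\zeta$ that maximizes $\sum_jg_j$ over the points of $\calQ(y')$ of weight at most $\wt(y')$. Since $y'$ is such a point, $\sum_jg_j(\zeta)\ge m$.

We have added only one inequality, so $\zeta$ is a vertex of $\calQ(y')$ or lies on an edge. In the second case, we move to an endpoint whose objective value is not smaller. The coordinates of heavy facilities are constant on $\calQ(y')$. So by Lemma~\ref{lem:poly}, this move adds at most $\epsilon W$ to the weight.

We obtain a set $S$ with $\wt(S)\le(1+2\epsilon)W$ and at least $m$ connections. Its cost is $O(1/\epsilon)$ by Lemmas~\ref{lem:round} and~\ref{lem:scaled}. Finally, replace $\epsilon$ by $\epsilon/2$.
\end{proof}

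\appendix
\section{Matroid Center with a Common Norm}\label{app:single}

In \textsf{Max-Norm Makespan}~\cite{deng20}, we assign $J$ jobs to $M$ unrelated machines and minimize the largest $f$-norm of the job sizes on a machine. Ayyadevara et al.~\cite[Theorem 1.2]{abp23} show that, for some $\delta>0$, every polynomial time algorithm has ratio $\Omega(\log^\delta J)$ unless $\mathsf{NP}\subseteq\mathsf{ZTIME}(n^{O(\log\log n)})$. Their instances use the same ordered norm on all machines. The following reduction transfers this bound to matroid center with a common norm.

\begin{claim}
\textsf{Max-Norm Makespan} reduces in polynomial time, with no loss in the approximation factor, to \mat{} with a partition matroid and one common norm.
\end{claim}
\begin{proof}
Give each machine its own site on the line, with a client that has norm $f$ and needs exactly $J$ connections. For each job, place an \emph{idle} facility at the site. If the machine can process the job, also place a \emph{busy} facility at distance equal to the processing time. The $M$ idle facilities of a job form a block of capacity $M-1$, and its busy facilities form a block of capacity $1$. Put the sites so far apart that a connection to a facility of another site costs more than any schedule.

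A schedule gives a solution of equal cost: open the busy facility of each job at its machine, and its idle facilities elsewhere. Conversely, consider any solution. If it connects a client to another site, an arbitrary schedule is cheaper. Otherwise every site has at least $J$ open facilities. The total capacity is $MJ$, so every site has exactly $J$ and all blocks are full. Thus each job has exactly one open busy facility, and the client at that site uses it. These facilities define a schedule of the same cost.
\end{proof}

\end{document}
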